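# Uniqueness and solvability of systems of word equations over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider systems $W_j(X_1,\ldots,X_k)=Q_j$, $j=1,\ldots,l$, in positive definite matrices $X_i$, where each $W_j$ is an arbitrary product of the letters $X_i$ and their inverses. We describe exactly which other words are determined by $W_1,\ldots,W_l$ for matrices of every size. These words form a finitely generated group, which can be computed in time polynomial in the lengths of the $W_j$. We then show that, for $k$ symmetric words in $k$ letters, uniqueness implies existence: if the system has at most finitely many solutions for every right-hand side in real matrices of one explicit size, then it has exactly one solution, for every right-hand side, in the open symmetric cone of every Euclidean Jordan algebra. No sign condition on the exponents and no recession condition is assumed. Without the finiteness hypothesis, such a system can be unsolvable even when its matrix of exponent sums is nonsingular.

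**Key Words:** Word equation, symmetric cone, Euclidean Jordan algebra, global unique solvability, Stallings folding

**Mathematics Subject Classification:** 15A24, 17C20, 20E06, 90C33

## 1 Introduction

This paper is motivated by the work of Gowda and Sossa [7] on nonlinear equations over cones. Hillar and Johnson [10] proved that the symmetric word equation

$$X^{r_m}A_m\cdots X^{r_1}A_1X^{r_1}\cdots A_mX^{r_m}=Q, \tag{1}$$

with positive exponents and positive definite data, has a positive definite solution. Armstrong and Hillar [2] gave a proof by degree theory, and in [7] the result was extended to Euclidean Jordan algebras. All three proofs depend on the special form of (1). There is one unknown, its exponents are positive, and its powers alternate with single coefficients. In [7], this form yields the recession condition $\mathrm{SOL}(f^\infty,C,0)=\{0\}$, which bounds the solutions. The same condition is used in [7, Theorem 7.1] to pass from uniqueness to existence in complementarity problems, and [7, Remark 5] asks whether it is needed there.

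For systems, the recession condition fails in the simplest cases. For example, the left-hand sides of $XYX=P$, $YXY=Q$ vanish at every pair $(X,0)$. With negative exponents, the map is not even defined on the closed cone. In this generality existence can fail (Example 3), and one would like to know which systems are well posed.

To elaborate, let a *word* be an element of the free group on $X_1,\ldots,X_k$. Its *length* is the sum of the absolute values of its exponents. A word is *symmetric* if it equals its reversal. Coefficients need no separate notation: a letter becomes a coefficient when it is listed among the words whose values are prescribed. With words $W_1,\ldots,W_l$ of total length $\ell$ we associate a finite labeled graph, and we shrink this graph by an explicit rule. We show the following.

- For arbitrary words $W_1,\ldots,W_l$ and $U$, the implication
$$W_j(X)=W_j(X')\ \text{ for all } j\quad\Longrightarrow\quad U(X)=U(X') \tag{2}$$
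holds for positive definite tuples of every size if and only if $U$ labels a closed path at the base point of the final graph. This can be decided in polynomial time. When (2) fails, $U$ takes uncountably many values on a single solution set (Theorem 5.1).

- Suppose that $l=k$ and the $W_j$ are symmetric. If the system $W_j(X)=Q_j$ never has infinitely many real positive definite solutions of size $2\ell+4$, then $x\mapsto(W_1(x),\ldots,W_k(x))$ is a homeomorphism of $V_{++}^k$ for every Euclidean Jordan algebra $V$, where $V_{++}$ is the open symmetric cone (Theorem 7.1).

The second statement is an analogue, for word systems on open cones, of [7, Theorem 7.1] with the recession condition removed. The a priori bound is derived from uniqueness.

The published work on uniqueness that we know concerns equation (1). Uniqueness was conjectured in [10], proved through degree five by Lawson and Lim [12], and disproved in degree six in [2]. The use of geometric means and nonpositive curvature to prove uniqueness is due to [12]. Our first result says that arguments of this kind, properly organized, account for every implication (2). Solvability of one equation by radicals is studied in [11]. The closest relatives of our second result are the theorems of Pascoe [15] and Augat [3] on injective noncommutative polynomial maps. They assume injectivity on all complex matrices, which already fails for $X\mapsto X^2$.

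We borrow several tools. The graphs are those of Stallings [16]. Section 4 combines the idea behind M. Hall's separability theorem [8] with the construction of matrices from a finite Gram matrix, which is standard in noncommutative real algebraic geometry, see, e.g., [9]. The argument for Lemma 6.1(b) is that of Antolín and Jaikin-Zapirain [1].

## 2 Preliminaries

We write $\mathcal P_n$ for the set of real symmetric positive definite $n\times n$ matrices. Complex matrices embed in real matrices of twice the size, with adjoints going to transposes. Hence a uniqueness statement that holds for real matrices of every size also holds for Hermitian ones.

### 2.1 Words and involutions

Throughout, we let
$$G:=\langle s_0,s_1,\ldots,s_k\mid s_0^2=\cdots=s_k^2=1\rangle .$$
For a subgroup $H$, we let $H^+$ denote the set of its elements of even length. The group $F:=G^+$ is free on $X_i:=s_is_0$, $1\le i\le k$, and we identify words with its elements. If $W^*$ denotes the reversal of $W$, then $s_0Ws_0=(W^*)^{-1}$. Thus $W$ is symmetric if and only if $Ws_0$ is an involution.

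We use the following classical facts [14]. By the Kurosh theorem, a finitely generated subgroup of $G$ is a free product of $a$ infinite cyclic groups and $b$ groups of order two. We call $(a,b)$ its *type*. Each of its involutions is conjugate into one of the factors of order two. A subgroup without involutions is free, and a subgroup generated by involutions has $a=0$. Free groups are residually finite $p$-groups for every prime $p$, and centralizers of their nontrivial elements are cyclic. Two elements of a free group that are conjugate in every finite quotient are conjugate.

Let $\mathcal G_n:=GL_n(\mathbb R)\rtimes\langle\theta\rangle$, where $\theta^2=1$ and $\theta T\theta=(T^\top)^{-1}$. This group acts on $\mathcal P_n$ by $T\cdot Z=TZT^\top$ and $\theta\cdot Z=Z^{-1}$. For $Y\in\mathcal P_n$, the element $Y\theta$ acts as the point reflection $Z\mapsto YZ^{-1}Y$.

A *positive representation* of size $n$ of a subgroup of $G$ is a homomorphism $\rho$ into $\mathcal G_n$ that sends each involution $y$ to an element $\rho[y]\theta$ with $\rho[y]\in\mathcal P_n$. We then have
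$$\rho[gyg^{-1}]=\rho(g)\cdot\rho[y]\quad\text{and}\quad \rho(yy')=\rho[y]\rho[y']^{-1}. \tag{3}$$
For a group of type $(0,b)$, the matrices attached to the $b$ generators can be chosen freely. In particular, $X\in\mathcal P_n^k$ defines a positive representation of $G$ with $\rho[s_0]=I$ and $\rho[s_i]=X_i$, and then $\rho(W)=W(X)$ for every word $W$. Every positive representation of $G$ is conjugate to one of these.

We say that a subgroup $H$ *determines* $g\in G$ if any two positive representations of $G$ that have the same size and agree on $H$ also agree at $g$. So (2) holds in every size if and only if $\langle s_0,W_1,\ldots,W_l\rangle$ determines $U$.

### 2.2 Two convexity inequalities

The function
$$\delta(Y,Y'):=\operatorname{tr}(Y^{-1}Y')+\operatorname{tr}(Y'^{-1}Y)-2n$$
is nonnegative and $\mathcal G_n$-invariant, and it vanishes exactly when $Y=Y'$.

**Proposition 2.1.** *For $Y,Z,Y',Z'\in\mathcal P_n$,*
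$$2\delta(Y,Y')\le\delta(Z,Z')+\delta(YZ^{-1}Y,\;Y'Z'^{-1}Y').$$
*If equality holds, then $YZ^{-1}=Y'Z'^{-1}$.*

**Proof.** Write $Y=CC^\top$, $Z=CDC^\top$, $Y'=C'C'^\top$, and $Z'=C'D'C'^\top$, with $D=\operatorname{diag}(d_i)$ and $D'=\operatorname{diag}(d_j')$. Then $YZ^{-1}Y=CD^{-1}C^\top$, and similarly for the primed matrices. Put $E:=C^{-1}C'$. The first trace in $\delta$ contributes
$$\sum_{i,j}E_{ij}^2\Big(\frac{d_j'}{d_i}+\frac{d_i}{d_j'}-2\Big)\ge0$$
to the right side minus the left side. By symmetry, the contribution of the second trace is also nonnegative. Equality forces $DE=ED'$, that is, $ZY^{-1}=Z'Y'^{-1}$. □

We also use the complete, $\mathcal G_n$-invariant Riemannian distance $d(Y,Z):=\|\log(Y^{-1/2}ZY^{-1/2})\|$, where the norm is the Frobenius norm. Since $Y$ is the midpoint of $Z$ and $YZ^{-1}Y$, the semi-parallelogram law [5, Section 6.1] gives
$$2d(I,Y)^2+2d(Y,Z)^2\le d(I,Z)^2+d(I,YZ^{-1}Y)^2. \tag{4}$$
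By reducing to $Y=I$, one also sees that, for integers $m\ge1$,
$$d(Z,YZ^{-1}Y)=2d(Y,Z)\quad\text{and}\quad d\big(Y,(YZ^{-1})^m\cdot Y\big)=2m\,d(Y,Z). \tag{5}$$

### 2.3 Diagrams

A *diagram* $\Gamma$ is a finite connected undirected graph with a base vertex $o$ and edge labels in $\{0,\ldots,k\}$, in which distinct edges with the same label are disjoint. Loops are allowed, and the other edges are called *proper*. The edges labeled $i$ define an involution $\sigma_i$ of the set $D_i$ of vertices that they cover.

Letting $s_i$ act as $\sigma_i$ gives a partial action of $G$ on the vertices. The *group of* $\Gamma$ is
$$H(\Gamma):=\{g\in G: go\text{ is defined and equals }o\}.$$

Any finite connected labeled graph with a base vertex becomes a diagram by *folding* [16]: when two edges with the same label meet at a vertex, we identify them, together with their other endpoints. (The other endpoint of a loop is its vertex.) Two vertices identified in this way were joined by a path labeled $s_is_i=1$. Hence folding does not change the group of labels of closed paths at $o$. We record two consequences.

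- For words $W_j$ of total length $\ell$, the group $\langle s_0,W_1,\ldots,W_l\rangle$ has a diagram with at most $2\ell+1$ vertices. It is obtained by folding a bouquet of closed paths that spell the generators.
- If we glue two distinct vertices $go$ and $g'o$ of $\Gamma$ and fold, we get a diagram with fewer vertices and with group $\langle H(\Gamma),g'^{-1}g\rangle$.

Let $\varepsilon$ be an edge with label $i$. A *reflection of* $\varepsilon$ is an involution $g^{-1}s_ig$, where $go$ is a vertex of $\varepsilon$. The reflections of $\varepsilon$ form a single $H(\Gamma)$-conjugacy class. They belong to $H(\Gamma)$ exactly when $\varepsilon$ is a loop.

## 3 Balanced sets

Fix a diagram $\Gamma$ with group $H$. On unordered pairs of distinct vertices, let $\sim$ be the equivalence relation generated by
$$\{p,q\}\sim\{\sigma_ip,\sigma_iq\}\qquad(p,q\in D_i).$$
Let $\varepsilon'$ and $\varepsilon''$ be distinct edges with the same label. We say that a proper edge $\varepsilon$ lies *between* $\varepsilon'$ and $\varepsilon''$ if its pair of endpoints is equivalent to $\{p,q\}$ for some $p\in\varepsilon'$ and $q\in\varepsilon''$. We allow $\varepsilon$ to be one of $\varepsilon'$, $\varepsilon''$.

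**Lemma 3.1.** *In this situation, let $i$ be the label of $\varepsilon'$ and $\varepsilon''$, and let $y$ be a reflection of $\varepsilon$. Then there are reflections $y'$ of $\varepsilon'$ and $y''$ of $\varepsilon''$ with $y''=yy'y$. Moreover, $\sigma_ip\ne q$, and gluing these two vertices and folding produces a diagram with group $\langle H,yy'\rangle$.*

**Proof.** Write $y=g^{-1}s_jg$, where $go$ and $s_jgo$ are the endpoints of $\varepsilon$. Replacing $g$ by $s_jg$ does not change $y$. So we may assume that $ugo=p$ and $us_jgo=q$ for some $u\in G$. Put
$$y':=(ug)^{-1}s_i(ug),\qquad y'':=(us_jg)^{-1}s_i(us_jg).$$
Since $us_jg=ugy$, we have $y''=yy'y$ and $(us_jg)^{-1}(s_iug)=yy'$. Finally, $\sigma_ip\neq q$ because $\varepsilon'$ and $\varepsilon''$ are disjoint. □

A *balanced set* is a nonempty set $S$ of proper edges, together with a choice, for each $\varepsilon\in S$, of edges $\varepsilon',\varepsilon''$ between which $\varepsilon$ lies, such that

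(i) each of $\varepsilon'$ and $\varepsilon''$ is a loop or belongs to $S$;

(ii) the directed graph on $S$ with arrows $\varepsilon\to\varepsilon'$ and $\varepsilon\to\varepsilon''$ (arrows to loops being omitted) is strongly connected.

We will repeatedly use the following *maximum principle*. Suppose that numbers $c_\varepsilon\ge0$ are attached to the edges of $S$, and zero is attached to each loop. Then
$$\big[\,2c_\varepsilon\le c_{\varepsilon'}+c_{\varepsilon''}\ \ \forall\,\varepsilon\in S\,\big]\ \Longrightarrow\ \big[\,c_\varepsilon=c_{\varepsilon'}=c_{\varepsilon''}=\max_S c\ \ \forall\,\varepsilon\in S\,\big]. \tag{6}$$
Indeed, the conclusion holds at an edge where the maximum is attained, and it spreads along the arrows.

**Proposition 3.2.** *Let $S$ be balanced and $\varepsilon\in S$. With $y,y'$ as in Lemma 3.1, $H$ determines $yy'$.*

**Proof.** Let $\rho$ and $\rho'$ be positive representations of $G$ that agree on $H$. To each edge attach the number $\delta(\rho[z],\rho'[z])$, where $z$ is one of its reflections. By (3), this number does not depend on $z$, and it is zero for loops. Lemma 3.1 and Proposition 2.1 give the inequalities in (6). So all of them are equalities. The equality case of Proposition 2.1 and (3) now give $\rho(yy')=\rho'(yy')$. □

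To find a balanced set, let $E_0$ be the set of proper edges, and let
$$E_{r+1}:=\{\varepsilon\in E_r:\ \varepsilon\text{ lies between two edges, each a loop or in }E_r\}. \tag{7}$$
Every balanced set is contained in every $E_r$. Conversely, suppose that the sequence stabilizes at a nonempty set. Choose $\varepsilon',\varepsilon''$ as in (7) for each of its members. Then a strongly connected component with no outgoing arrow is balanced. We call $\Gamma$ *reduced* if it has no balanced set, that is, if some $E_r$ is empty.

**The reduction procedure.** While the diagram has a balanced set, pick an edge in that set, glue the vertices $\sigma_ip$ and $q$ of Lemma 3.1, and fold.

Each step lowers the number of vertices. It requires only the classes of $\sim$, the sets (7), strongly connected components, and folding. So the procedure ends with a reduced diagram in polynomial time. By Proposition 3.2, the initial group determines every element of the final group.

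## 4 Reduced diagrams

We now show that the group of a reduced diagram determines nothing outside itself.

**Theorem 4.1.** *Let $\Gamma$ be a reduced diagram with $n$ vertices. Then there are $X\in\mathcal P_n^k$ and a basis $(v_p)$ of $\mathbb R^n$, indexed by the vertices, such that $W(X)v_p=v_{Wp}$ whenever $W\in F$ and $Wp$ is defined.*

**Proof.** Choose $N$ with $E_N=\emptyset$, and fix $\Lambda>n^2$. Give each $\varepsilon\in E_r\setminus E_{r+1}$ the weight $\lambda_\varepsilon:=\Lambda^{3^{N-r}}$, and give each loop the weight $1$. Proper edges with equivalent pairs of endpoints lie between the same edges, so they have the same weight. If $\varepsilon\in E_r\setminus E_{r+1}$ lies between $\varepsilon'$ and $\varepsilon''$, then one of these two is a proper edge outside $E_r$. Hence
$$\lambda_{\varepsilon'}\lambda_{\varepsilon''}\ge\lambda_\varepsilon^3. \tag{8}$$

Let $M$ be the real vector space with basis $(v_p)$. Define a symmetric bilinear form $\beta$ on $M$ by
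$$\beta(v_p,v_q):=\begin{cases}1&\text{if }p=q,\\ \lambda_\varepsilon&\text{if }\{p,q\}\text{ is equivalent to the endpoint pair of a proper edge }\varepsilon,\\ 0&\text{otherwise.}\end{cases}$$
Let $M_i$ be the span of the $v_p$ with $p\in D_i$, and extend $\sigma_i$ linearly to $M_i$. By construction, $\sigma_i$ preserves $\beta$ on $M_i$. So the matrix
$$K_i:=\big[\beta(v_p,v_{\sigma_iq})\big]_{p,q\in D_i}$$
is symmetric.

We claim that $K_i$ is positive definite. Its diagonal entry at $p$ is the weight of the edge labeled $i$ at $p$. If $p\ne q$ lie on the same edge labeled $i$, the $(p,q)$ entry is $1$. If they lie on distinct edges $\varepsilon',\varepsilon''$ labeled $i$, the entry is either zero or the weight of an edge between $\varepsilon'$ and $\varepsilon''$. Scale $K_i$ by a diagonal congruence so that its diagonal entries become $1$. By (8), each off-diagonal entry then lies in $[0,\Lambda^{-1/2}]$. As $\Lambda^{-1/2}<1/n$, the claim follows from diagonal dominance.

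By adding a small multiple of the identity to the matrix of $\beta$, we may assume that $\beta$ is nondegenerate. This preserves the invariance under each $\sigma_i$ and the positive definiteness of each $K_i$.

Since $K_i$ is invertible, $\beta$ is nondegenerate on $M_i$. Thus $M=M_i\oplus M_i^\perp$, where the complement is taken with respect to $\beta$. Choose a $\beta$-orthogonal basis of $M_i^\perp$. Define $S_i$ to be $\sigma_i$ on $M_i$, and to multiply each of these basis vectors $\xi$ by the sign of $\beta(\xi,\xi)$. Then $S_i^2=I$, and
$$\langle\xi,\eta\rangle_i:=\beta(\xi,S_i\eta)$$
is an inner product on $M$.

Put $X_i:=S_iS_0$. Since $\langle X_i\xi,\eta\rangle_0=\langle S_0\xi,S_0\eta\rangle_i$, each $X_i$ is self-adjoint and positive definite for $\langle\cdot,\cdot\rangle_0$. We identify $M$ with $\mathbb R^n$ by an orthonormal basis for this inner product. The linear representation $s_i\mapsto S_i$ of $G$ sends $W$ to $W(X)$ and extends the partial action on the vertices. This proves the theorem. □

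**Corollary 4.2.** *Let $\Gamma$ be reduced, with $n_0$ vertices and group $H$. Let $U\notin H$ be a word of length $\ell_0$. Then, for every $n\ge n_0+2\ell_0$, there are $X\in\mathcal P_n^k$ and $v\in\mathbb R^n$ with*
$$W(X)v=v\ \ \forall\,W\in H^+\quad\text{and}\quad U(X)v\ne v.$$

**Proof.** Suppose that $p\notin D_i$, and attach a new vertex $q$ to $p$ by an edge labeled $i$. This does not change the group. A pair containing $q$ can be moved only by $\sigma_i$, so no new equivalences arise among the old pairs. The pair $\{p,q\}$ is equivalent only to itself, and $q$ lies on only one edge. So the new edge does not lie between any two edges. Hence the new diagram is again reduced.

After at most $2\ell_0$ such attachments, $Uo$ is defined. It differs from $o$ because $U\notin H$. Apply Theorem 4.1, take $v=v_o$, and add an identity block to reach size $n$. □

## 5 The uniqueness theorem

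We now state our first main result.

**Theorem 5.1.** *Let $W_1,\ldots,W_l$ and $U$ be words whose lengths add up to $\ell$. Let $\Gamma$ be obtained from the diagram of $\langle s_0,W_1,\ldots,W_l\rangle$ by the reduction procedure. Then the following are equivalent:*

*(a) The implication (2) holds for real, and for complex, positive definite tuples of every size.*

*(b) For $n=2\ell+2$ and all matrices $Q_j$, the word $U$ takes at most countably many values on $\{X\in\mathcal P_n^k: W_j(X)=Q_j\ \forall j\}$.*

*(c) For every $n$ and every $X\in\mathcal P_n^k$, each vector fixed by all $W_j(X)$ and $W_j(X)^\top$ is fixed by $U(X)$.*

*(d) $U\in H(\Gamma)$.*

*In particular, the words $U$ satisfying (a) form the finitely generated group $H(\Gamma)^+$, and (a) can be decided in time polynomial in $k$ and $\ell$.*

**Proof.** The implication $(d)\Rightarrow(a)$ was obtained at the end of Section 3, and $(a)\Rightarrow(b)$ is obvious. If (d) fails, then (c) fails in size $2\ell+1$ by Corollary 4.2, because $H(\Gamma)^+$ contains each $W_j$ and each $W_j^*=s_0W_j^{-1}s_0$.

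Now suppose that (c) fails in some size $n$, for a tuple $X$ and a vector $v$. Put $\widehat X_i:=X_i\oplus1\in\mathcal P_{n+1}$. Let $R_t$ be the rotation through the angle $t$ in the plane spanned by $v$ and the last coordinate vector. Both $W_j(\widehat X)$ and its transpose fix this plane pointwise, so $W_j(\widehat X)$ commutes with $R_t$. Therefore, for the tuples $X(t):=R_t\widehat XR_t^\top$,
$$W_j(X(t))=W_j(\widehat X)\quad\text{for all }t\text{ and }j.$$
The matrix $U(X(t))=R_tU(\widehat X)R_t^\top$ moves $v$ when $t=0$ and fixes $v$ when $t=\pi/2$. Being continuous in $t$, it takes uncountably many values.

This proves $(a)\Rightarrow(c)$. Together with the first paragraph, it also proves $(c)\Rightarrow(d)$ and $(b)\Rightarrow(d)$. □

**Remark 1.** Rational exponents are covered by the substitution $X_i=Y_i^N$, where $N$ is a common denominator. The length is then measured in the letters $Y_i$.

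**Example 1.** Let $A,B,C$ be coefficients. Inverting a coefficient letter is harmless, so we may name the generators $s_0,t,a,b,c$ and write $X=ts_0$, $A=s_0a$, $B=s_0b$, $C=s_0c$.

For $W=XAXBX$, the diagram has loops $s_0,a,b$ at $o$, an edge $t\{o,1\}$, and a triangle $a\{1,2\}$, $t\{2,3\}$, $b\{3,1\}$. We have $\{1,2\}\sim\{o,3\}\sim\{o,1\}$. So the edge $a\{1,2\}$ lies between itself and the loop $a$, and it forms a balanced set. One step collapses the diagram to a point. Thus $A$, $B$, and $W$ determine $X$. Here this can be checked by hand: for $Y=XAX$, we have $WAW^\top=YBYBY$.

For $W=XAXBXCX$, there is also a loop $c$, and the triangle is replaced by the pentagon $a\{1,2\}$, $t\{2,3\}$, $b\{3,4\}$, $t\{4,5\}$, $c\{5,1\}$. The sequence (7) loses the two $t$-edges of the pentagon, then the $b$-edge, then the $a$-edge and the $c$-edge, and finally $t\{o,1\}$. So the diagram is reduced. Hence some equation $XAXBXCX=Q$ with $A,B,C\in\mathcal P_7$ has uncountably many solutions in $\mathcal P_7$.

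## 6 Boundedness of solution sets

In this section we derive an a priori bound from uniqueness. We call a subgroup $H$ of $G$ *square* if it contains $s_0$, is generated by at most $k+1$ involutions, and determines every element of $G$.

When a balanced set has an arrow to a loop, the bound will follow directly from (6). The difficulty lies with balanced sets that have no such arrow, since their reflections could escape to infinity together. The next two lemmas rule this out for square groups.

We need some facts on von Neumann dimension [13, Chapters 6 and 13]. Dimension over the von Neumann algebra $\mathcal N(L)$ of a group $L$ is monotone under inclusion of modules. For a subgroup $K$ of $L$, the module $H_1(K;\mathcal N(L))$ has dimension $b_1^{(2)}(K)$, the first $L^2$-Betti number of $K$. For an infinite group of type $(a,b)$, this number is $a+b/2-1$, and it is infinite for a free group of infinite rank. We also use this case of Lück's approximation theorem: if a square matrix over $\mathbb ZF$ is invertible over $\mathbb Q[F/F_\nu]$ along a chain of finite index normal subgroups $F_\nu$ with trivial intersection, then it acts injectively on vectors with entries in $\ell^2(F)$.

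**Lemma 6.1.** *Let $H$ be square.*

*(a) $H$ has type $(0,k+1)$.*

*(b) If $L$ is an infinite subgroup of $G$ of type $(a,b)$ and $H\cap L$ has no involution, then $H\cap L$ is free of rank at most $a+b/2$.*

**Proof.** (a) By abelianizing, we see that $H$ has type $(0,m+1)$ with $m\le k$. Let $w_0,\ldots,w_m$ generate its free factors. Then $H^+$ is free on $u_j:=w_jw_0$, $1\le j\le m$. Suppose that a homomorphism $\varphi:F\to\mathbb R$ vanishes on $H^+$. The representations of size one given by $X_i\mapsto e^{\varphi(X_i)}$ and $X_i\mapsto1$ agree on $H$, so $\varphi=0$. Thus $m=k$, and the matrix of exponent sums of $u_1,\ldots,u_k$ is nonsingular.

(b) Define the matrix $\Phi$ over $\mathbb ZF$ by $u_j-1=\sum_i\Phi_{ji}(X_i-1)$. Its augmentation is the matrix of exponent sums. Choose a prime $p$ that does not divide the determinant of the latter. For a finite $p$-group quotient $P$ of $F$, the augmentation ideal of $\mathbb F_p[P]$ is nilpotent. So $\Phi$ is invertible over $\mathbb F_p[P]$, and hence over $\mathbb Q[P]$. By the approximation theorem, right multiplication by $\Phi$ is injective on $\ell^2(F)^k$, and therefore on $\ell^2(G)^k$.

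Consider the right $G$-module $M:=\mathcal N(L)\otimes_{\mathbb CL}\mathbb CG$, which embeds in $\ell^2(G)$. The modules $H_1(H^+;M)$ and $H_1(F;M)$ are submodules of $M^k$, and the natural map between them is multiplication by $\Phi$. So this map is injective. Taking coinvariants under $\langle s_0\rangle$ is exact in characteristic zero. It follows that $H_1(H;M)\to H_1(G;M)$ is an injection of $\mathcal N(L)$-modules.

By Shapiro's lemma, the target is $H_1(L;\mathcal N(L))$. The source contains $H_1(H\cap L;\mathcal N(L))$ as the summand belonging to the double coset $LH$. Hence $b_1^{(2)}(H\cap L)\le a+b/2-1$, which gives (b). □

Let $H$ be square, let $S$ be a balanced set in a diagram of $H$, and suppose that none of the chosen edges $\varepsilon',\varepsilon''$ is a loop. By Lemma 3.1, there are reflections $y_\varepsilon$ of the edges $\varepsilon\in S$ and elements $h'_\varepsilon,h''_\varepsilon\in H$ with
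$$y_\varepsilon\,\big(h'_\varepsilon y_{\varepsilon'}h_\varepsilon'^{-1}\big)\,y_\varepsilon=h''_\varepsilon y_{\varepsilon''}h_\varepsilon''^{-1}\qquad(\varepsilon\in S). \tag{9}$$
Fix $\varepsilon_0\in S$ and a spanning tree of arrows directed away from $\varepsilon_0$. By choosing the reflections successively along this tree, we arrange that the element $h'_\varepsilon$ or $h''_\varepsilon$ belonging to each tree arrow is $1$. Put
$$y:=y_{\varepsilon_0}\quad\text{and}\quad L:=\langle y_\varepsilon,h'_\varepsilon,h''_\varepsilon:\varepsilon\in S\rangle .$$

**Lemma 6.2.** *There are an involution $w\in H$ and an integer $m\ge1$ such that $(yw)^m\in L$.*

**Proof.** If $H\cap L$ contains an involution, we take it for $w$, with $m=1$. So assume that $H\cap L$ is free, of rank $a'$. Let $L$ have type $(a,b)$, and note that $b\ge1$. The element $yy'$ in Lemma 3.1 does not lie in $H$, since the two vertices glued there are distinct. So $L$ contains two distinct involutions and is infinite. By Lemma 6.1, $a'\le a+b/2$.

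We first show that $L$ is infinite dihedral. There are $2^a$ homomorphisms $\chi:L\to\{\pm1\}$ that send every involution to $-1$. Fix one. The actions of $L$ on $\mathbb R$ of the form $g\cdot t=\chi(g)t+z(g)$ form a vector space of dimension $a+b$, since $z$ is arbitrary on the generators of the free factors. Let $\mathcal K$ be the subspace on which $z$ vanishes on $H\cap L$. Then
$$\dim\mathcal K\ge a+b-a'\ge b/2>0. \tag{10}$$

For $z\in\mathcal K$, let $t_\varepsilon$ be the fixed point of $y_\varepsilon$. From (9),
$$2t_\varepsilon=\chi(h'_\varepsilon)t_{\varepsilon'}+\chi(h''_\varepsilon)t_{\varepsilon''}.$$
By (6), all $|t_\varepsilon|$ are equal. So each of the two terms on the right equals $t_\varepsilon$. Following the tree arrows, we see that all $t_\varepsilon$ equal one number $t$. If $t=0$, then $z$ vanishes on the generators of $L$. Therefore $\dim\mathcal K=1$.

Taking $z\neq0$, we also get $\chi(h'_\varepsilon)=\chi(h''_\varepsilon)=1$ for all $\varepsilon$. This prescribes $\chi$ on all the generators of $L$. As $\chi$ was arbitrary, $a=0$. Since $L$ is infinite, (10) now gives $b=2$ and $a'\ge1$. Thus $L$ is infinite dihedral, and $H\cap L$ contains an element $h$ of infinite order. It satisfies $yhy=h^{-1}$, and it is the product of the involutions $hy$ and $y$. In particular, $h\in H^+$.

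We next show that some element of $H$ also inverts $h$. Let $w_j$ and $u_j$ be as in the proof of Lemma 6.1, and regard $h$ as a word in $u_1,\ldots,u_k$. Consider positive representations of $G$ by complex matrices of size $n$. The map
$$(\rho[s_0],\ldots,\rho[s_k])\mapsto(Q_0,\ldots,Q_k):=(\rho[w_0],\ldots,\rho[w_k])$$
is injective because $H$ is square. By invariance of domain, its image is open. On this image, the matrix $h(Q_1Q_0^{-1},\ldots,Q_kQ_0^{-1})=\rho(h)$ is a product of two positive definite matrices by (3), so its trace is real. By analyticity, the trace is real for all Hermitian positive definite $Q_0,\ldots,Q_k$. Taking $Q_0=I$, we get
$$\operatorname{tr}h(Q_1,\ldots,Q_k)=\operatorname{tr}\tilde h(Q_1,\ldots,Q_k),$$
where $\tilde h=w_0h^{-1}w_0$ is the reversal of $h$ in the letters $u_j$.

Both sides are holomorphic on $GL_n(\mathbb C)^k$, and they agree on an open set of Hermitian tuples. So they agree everywhere, for every $n$. Consequently, no character of a finite quotient of $H^+$ separates $h$ from $\tilde h$. These elements are therefore conjugate in every finite quotient of $H^+$, and hence in $H^+$. This yields an element $w\in H$ of odd length with $whw^{-1}=h^{-1}$.

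Finally, $yw$ lies in the centralizer of $h$ in $F$, which is an infinite cyclic group $\langle r\rangle$ containing $h$. Conjugation by $y$ preserves this group and inverts $h$, so it inverts $r$. Hence $w\in y\langle r\rangle$ is an involution, and some positive power of $yw$ lies in $\langle h\rangle\subseteq L$. □

We say that a sequence $\rho_\nu$ of positive representations of a fixed size is *bounded on* a subgroup if $\sup_\nu d(I,\rho_\nu(g)\cdot I)<\infty$ for each $g$ in that subgroup. It is enough to check this on generators. For an involution $g$, it means, by (5), that $d(I,\rho_\nu[g])$ is bounded.

**Proposition 6.3.** *Let $H$ be square and let $S$ be a balanced set in a diagram of $H$. Let $H^\sharp$ be generated by $H$ and the reflections of the edges in $S$.*

*(a) A sequence of positive representations of $H^\sharp$ of a fixed size that is bounded on $H$ is bounded on $H^\sharp$.*

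*(b) $H^\sharp$ is square.*

**Proof.** (a) We use a normalization argument. Choose reflections $y_\varepsilon$ of the edges in $S$, taking those of (9) if no arrow leads to a loop. Suppressing the index $\nu$, put
$$Y_\varepsilon:=\rho_\nu[y_\varepsilon]\quad\text{and}\quad R:=\max_{\varepsilon\in S}d(I,Y_\varepsilon).$$
Suppose, if possible, that $R\to\infty$ along a subsequence. We may assume that $d(I,Y_\varepsilon)^2/R^2\to c_\varepsilon$ for each $\varepsilon\in S$, so that $\max_Sc=1$.

Conjugating a reflection by a fixed element of $H$ changes the distance from $I$ to its matrix by a bounded amount. The matrix of a fixed reflection of a loop stays bounded. Let $y'_\varepsilon,y''_\varepsilon$ be the reflections provided by Lemma 3.1 (those appearing in (9), when it applies). Dividing (4) by $R^2$, we get
$$2c_\varepsilon+2\limsup\frac{d(Y_\varepsilon,\rho_\nu[y'_\varepsilon])^2}{R^2}\le c_{\varepsilon'}+c_{\varepsilon''},$$
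where $c=0$ on loops. By (6), $c_\varepsilon=c_{\varepsilon'}=c_{\varepsilon''}=1$ for all $\varepsilon\in S$. So no arrow leads to a loop, and
$$d(Y_\varepsilon,\rho_\nu[y'_\varepsilon])=d(Y_\varepsilon,\rho_\nu[y''_\varepsilon])=o(R). \tag{11}$$

Let $Y:=Y_{\varepsilon_0}$. Applying (11) along the tree arrows, we see that every $Y_\varepsilon$ is within $o(R)$ of $Y$. So each $\rho_\nu(y_\varepsilon)$ moves $Y$ by $o(R)$. Since $\rho_\nu(h'_\varepsilon)\cdot Y_{\varepsilon'}=\rho_\nu[y'_\varepsilon]$, (11) shows that the same holds for $h'_\varepsilon$, and likewise for $h''_\varepsilon$. Hence every fixed element of $L$ moves $Y$ by $o(R)$.

Take $w$ and $m$ from Lemma 6.2. By (3) and (5),
$$2m\,d(Y,\rho_\nu[w])=d\big(Y,\rho_\nu((yw)^m)\cdot Y\big)=o(R).$$
As $w\in H$, the distance $d(I,\rho_\nu[w])$ is bounded. So $d(I,Y)=o(R)$, contradicting $c_{\varepsilon_0}=1$. Thus $R$ is bounded, and (a) follows.

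(b) The group $H^\sharp$ contains $s_0$ and determines every element of $G$. It is generated by finitely many involutions, so it has type $(0,b)$. By taking logarithms, we identify its positive representations of size one with $\mathbb R^b$. The $k+1$ numbers $\log\rho[w_j]$ are linear functions on this space. If $b>k+1$, they have a common zero other than the origin. The multiples of this point form a sequence that is bounded on $H$ but not on $H^\sharp$, contrary to (a). Hence $b\le k+1$. □

**Theorem 6.4.** *A sequence of positive representations of $G$ of a fixed size that is bounded on a square subgroup is bounded on $G$.*

**Proof.** Among all diagrams whose groups are square and on whose groups the sequence is bounded, choose $\Gamma$ with the fewest vertices. Let $H$ be its group. Suppose that $\Gamma$ has a balanced set $S$. Gluing the two endpoints of each edge in $S$ and folding gives a smaller diagram with group $H^\sharp$. By Proposition 6.3, this contradicts the choice of $\Gamma$.

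So $\Gamma$ is reduced. By Corollary 4.2 and the rotation argument in the proof of Theorem 5.1, $H$ determines no word outside $H$. As $H$ is square, it contains $F$ and $s_0$. Thus $H=G$. □

## 7 Solvability of symmetric word systems in Euclidean Jordan algebras

Let $V$ be a Euclidean Jordan algebra with unit $e$ and open symmetric cone $V_{++}$. Let $P_x$ denote the quadratic representation of $x$. We need the following facts [6]. For $x\in V_{++}$, the operator $P_x$ is self-adjoint and positive definite, and it maps $V_{++}$ onto itself. Its eigenvalues include the squares of the eigenvalues of $x$. Moreover,
$$P_x(e)=x^2,\qquad P_{x^{-1}}=P_x^{-1},\qquad P_{P_x(z)}=P_xP_zP_x .$$
In particular, $x\mapsto P_x$ is injective on $V_{++}$.

A symmetric word has the form $W=UX_iU^*$ or $W=UU^*$. For $x\in V_{++}^k$, we define $W(x)\in V_{++}$ by applying the operator $U(P_{x_1},\ldots,P_{x_k})$ to $x_i$ or to $e$, respectively. The identities above give
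$$P_{W(x)}=W(P_{x_1},\ldots,P_{x_k}), \tag{12}$$
so $W(x)$ is well defined. For real symmetric or Hermitian matrices, $W(x)$ is the ordinary matrix product. For the words (1) with integer exponents, it agrees with the definition in [7].

We now state our second main result.

**Theorem 7.1.** *Let $W_1,\ldots,W_k$ be symmetric words in $X_1,\ldots,X_k$, of total length $\ell$. Then the following are equivalent:*

*(a) For $n=2\ell+4$ and every $Q\in\mathcal P_n^k$, the system $W_j(X)=Q_j$, $1\le j\le k$, has at most countably many solutions in $\mathcal P_n^k$ (possibly none).*

*(b) The reduction procedure, applied to $\langle s_0,W_1,\ldots,W_k\rangle$, ends with the group $G$.*

*(c) For every Euclidean Jordan algebra $V$ and every $q\in V_{++}^k$, the system*
$$W_j(x)=q_j\qquad(1\le j\le k)$$
*has exactly one solution $x\in V_{++}^k$, and this solution depends continuously on $q$.*

**Proof.** The implication $(c)\Rightarrow(a)$ is obvious. Applying Theorem 5.1 with $U=X_i$ for each $i$ gives $(a)\Rightarrow(b)$.

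Assume (b), and define $f:V_{++}^k\to V_{++}^k$ by $f(x):=(W_1(x),\ldots,W_k(x))$. If $f(x)=f(x')$, then (12) and Theorem 5.1 give $P_{x_i}=P_{x_i'}$ for all $i$. So $f$ is injective. By invariance of domain, $f$ is a homeomorphism onto an open subset of $V_{++}^k$.

To see that this subset is closed, suppose that $f(x^\nu)\to q\in V_{++}^k$. Let $\rho_\nu$ be the positive representation of $G$, of size $\dim V$, defined by the operators $P_{x_i^\nu}$. The group $H$ generated by the involutions $s_0,W_1s_0,\ldots,W_ks_0$ is square, by (b) and Proposition 3.2. By (12), the sequence $\rho_\nu$ is bounded on $H$. By Theorem 6.4, it is bounded on $G$.

Hence the eigenvalues of the operators $P_{x_i^\nu}$, and therefore those of the elements $x_i^\nu$, stay in a compact subset of $(0,\infty)$. A subsequence of $x^\nu$ converges to some $x\in V_{++}^k$, and $f(x)=q$. Since $V_{++}^k$ is connected, $f$ is onto. □

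**Remark 2.** Taking $W_j=X_j$ for some of the indices turns those letters into coefficients. We thus get an alternative for any system of symmetric word equations with integer exponents and as many equations as unknowns. Either it is uniquely solvable for all coefficients and right-hand sides in every open symmetric cone, or some real matrix instance has uncountably many solutions. The reduction procedure decides between the two in polynomial time.

**Example 2.** With coefficients $A$ and $B$, consider the system
$$XYX\,AY^{-1}A\,XYX=P,\qquad YBX^{-1}BY=Q.$$
Given two positive definite solutions, let $\delta_X,\delta_Y,\delta_Z$ be the values of $\delta$ on the corresponding values of $X$, $Y$, and $Z:=XYX$. Proposition 2.1 gives
$$2\delta_Z\le\delta_Y,\qquad 2\delta_X\le\delta_Z+\delta_Y,\qquad 2\delta_Y\le\delta_X .$$
So all three numbers vanish. By Theorem 7.1, the system has exactly one solution for all data in any open symmetric cone, including the exceptional one.

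**Example 3.** Hypothesis (a) cannot be replaced by unique solvability in positive scalars, that is, by nonsingularity of the matrix of exponent sums. Consider the symmetric word
$$W=XCX^2C^*X,\quad\text{where }C=A_1A_2A_3A_4A_5 .$$
The exponent sum of $X$ is $4$. Every real matrix with positive determinant is a product of five real positive definite matrices [4]. So we can choose $A_i\in\mathcal P_2$ with
$$C=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
For $X\in\mathcal P_2$, we then have $XCX=(\det X)C$, and so $W=(\det X)^2I$. The equation $W=Q$ has no solution in $\mathcal P_2$ unless $Q$ is a scalar matrix.

**Concluding Remarks.** We determined which words in positive definite matrices are fixed, in every size, by the values of finitely many given words. For symmetric systems with as many equations as unknowns, we showed that uniqueness in one sufficiently large size supplies the a priori bound that the degree-theoretic method has to assume or verify separately. We have not treated irrational exponents, uniqueness in a prescribed small size, or solutions on the boundary of the cone. It also remains open to characterize the systems that are always solvable but not uniquely so. Example 3 shows that exponent sums do not decide this.
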